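# The Computational Price of Two-Stage Prediction+Optimization with Soft Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction+optimization method either fits a model to the data and then optimizes against it, or trains the model on the decision objective. The advantage of the second, decision-focused, approach is usually attributed to a poor choice of model, since the true conditional distribution is optimal for every downstream problem. This paper shows that with soft constraints the advantage can be computational, and then no choice of model removes it. We construct provisioning problems in which shortage costs about $R$ times as much as surplus. Linear decision-focused predictors have regret at most $\varepsilon$ on them. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every polynomial-size distributional predictor shared by the problems has regret at least $R-\varepsilon$, essentially that of ignoring the features. If one-way functions exist, the same holds for every polynomial-time two-stage learner in a well-specified model. The resulting cost ratio $1+R$ is optimal, and a linear program attains it. We also show that the first complexity assumption is necessary, and that a gap can occur with two uncertain coefficients per soft constraint but not with one.

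## 1 Introduction

The parameters of an optimization problem often have to be predicted from observed features. A *two-stage* method learns the prediction model from the data alone. A *decision-focused* method trains it on the cost of the decisions that it induces [6, 7, 23]. Yan et al. [24] brought decision-focused learning to objectives with soft constraints $\alpha^T\max(Cx-d,0)$. Their largest gains came in resource provisioning, where the matrix $C$ is predicted and the two kinds of error have different prices. As future work, they proposed to predict distributions in place of points.

This proposal leads to a basic question: if the model may output a distribution, is decision-focused training still needed? Existing theory suggests that it is not. The gaps of Cameron et al. [3] concern predictors of the mean, and they vanish when the true conditional distribution is predicted. In well-specified models, two-stage methods can even be statistically superior [8, 17]. The usual conclusion is that decision-focused training compensates for misspecification [18], so that a sufficiently rich generative model should replace it.

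We show that this conclusion fails for soft constraints. A two-stage model must describe one joint distribution that serves every problem in which it may be used. Producing such a distribution can be intractable even when the right decision for each problem is a coordinate of the feature vector.

The paper makes three contributions. First, we separate decision-focused learning from all efficient two-stage methods, whatever their architecture or training loss (Theorem 1). The former nearly matches the decisions made in hindsight, while the latter gain almost nothing from the features. The separation persists in a well-specified model. Second, we determine the worst-case cost ratio for provisioning problems: it is exactly $1+R$, where $R>1$ bounds the asymmetry of the penalties (Theorems 1 and 2). Third, we locate the source of the gap. It exists if and only if $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and it requires exactly two uncertain coefficients in a soft constraint (Theorems 3 and 4).

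## 2 Preliminaries

### 2.1 Optimization Problems with Soft Constraints

Write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The uncertain quantities form an *outcome* $c\in[0,1]^n$. A *program* is

$$\min_{x\in X}\ f(x,c)=x^TQx-\theta^Tx+\alpha^T(Cx-d)_+ .\tag{1}$$

The polytope $X$, the matrix $Q\succeq0$ and the weights $\alpha\ge0$ are known. The parameters $\theta,C,d$ are known affine functions of $c$. All data are rational.

**Provisioning programs.** A planner serves the pooled demand $w^Tc$, where $w\ge0$. The planner has base capacity $d$ and buys extra capacity $q$:

$$\min_{0\le q\le U}\ \rho_R\big(s(c)-q\big),\qquad s(c)=w^Tc-d,\qquad \rho_R(t)=R\,t_++t_- .\tag{2}$$

This is the asymmetric soft constraint problem of [24] with the single row $C=(c^T,-1)$, the variable $(x,q)$, and the non-negative hard constraints $x=w$ and $q\le U$. We call $R$ the *ratio* of the program and $p=R/(1+R)$ its *level*.

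If $s$ is random with distribution function $F$, the expected cost is convex in $q$, with right derivative $(F(q)-p)/(1-p)$. Hence every minimizer $q$ and every $t\in[0,U)$ satisfy

$$q>t\ \Rightarrow\ F(t)\le p,\qquad\qquad q\le t\ \Rightarrow\ F(t)\ge p.\tag{3}$$

### 2.2 Prediction+Optimization

A *workload* is a fixed list of $N$ programs over the same outcome. We write $\mathbb E_j$ for the average over its programs. Features and outcomes $(\xi,c)$ are drawn from a distribution $D$. The *cost* of decisions $x_1,\dots,x_N$ is $\mathbb E_j\mathbb E f_j(x_j,c)$. As in [24], their *regret* is the cost minus $\mathbb E_j\mathbb E\min_x f_j(x,c)$.

A *prediction* is a finite list of rational scenarios $\hat c\in\mathbb R^n$ with rational probabilities. Scenarios need not lie in $[0,1]^n$. Given a prediction, a program minimizes its expected cost under it. Our lower bounds hold for every tie-breaking rule that does not see $c$.

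A *shared predictor* is a randomized Boolean circuit that maps $\xi$ to one prediction, which all programs use. This covers point predictors, scenario reweighting, and generative models followed by sample average approximation. A two-stage method yields a shared predictor, because its training does not depend on the program. A decision-focused method trains one predictor for each program.

Our lower bounds even allow the shared predictor to be designed with knowledge of the whole workload. They bound an average over programs, so each two-stage method also fails on some single program.

## 3 Methodology

We state the results in Section 3.1. Section 3.2 gives three tools, and Section 3.3 combines them into the hard workload. All proofs are in Appendix A.

### 3.1 The Price of a Shared Predictor

**Theorem 1.** *Fix a rational $R>1$ and $0<\varepsilon<R-1$. There are workloads $W_k$ of provisioning programs with ratios in $[R-\varepsilon,R]$, constructible in time $\mathrm{poly}(k)$, and families $\mathcal D_k$ of distributions, with the following properties.*

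1. *(Decision-focused learning succeeds.) On every $D\in\mathcal D_k$, linear point predictors trained by convex optimization on $O(\log k)$ samples have expected regret at most $\varepsilon$ and cost at most $1+\varepsilon$.*
2. *(Ignoring the features.) On every $D\in\mathcal D_k$, the conditional mean of $c$ is constant. Predicting it gives regret at most $R+\varepsilon$ and cost at most $1+R+\varepsilon$.*
3. *(No small model does better.) Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every polynomial size bound and infinitely many $k$, there is $D\in\mathcal D_k$ on which every shared predictor of that size has*
$$\text{regret}\ \ge R-\varepsilon,\qquad\text{cost}\ \ge1+R-\varepsilon.\tag{4}$$
4. *(A well-specified model does not help.) Suppose one-way functions exist. There are distributions $D_\chi\in\mathcal D_{\mathrm{poly}(\kappa)}$, indexed by $\chi\in\{0,1\}^\kappa$, for which the exact conditional law of $c$ is computable from $(\chi,\xi)$ in polynomial time. For uniform $\chi$ and all large $\kappa$, every polynomial-time learner of a shared predictor satisfies (4) in expectation. An exponential-time two-stage learner has regret at most $\varepsilon$ after $O(\kappa)$ samples.*

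Constants and polynomial degrees depend on $R$ and $\varepsilon$. As $\varepsilon\to0$, the ratio of regrets is unbounded and the ratio of costs tends to $1+R$. The latter is optimal.

**Theorem 2.** *Consider provisioning programs with ratios in $[1/R,R]$. Given feasible decisions $q_1,\dots,q_N$, one linear program computes a point prediction whose decisions $\hat q_j$ satisfy*
$$\mathbb E_j f_j(\hat q_j,c)\le(1+R)\,\mathbb E_j f_j(q_j,c)\qquad\text{for every }c\in[0,1]^n.$$

Applied to the outputs of any $N$ efficient decision rules, Theorem 2 gives an efficient shared predictor within a factor $1+R$ of them. So in the worst case, predicting a distribution is no better than predicting a point.

For general programs (1), call a workload *$B$-bounded* if every $X_j$ has coordinates in $[-B,B]$, and every $f_j$ is bounded by $B$ in absolute value and $B$-Lipschitz in each argument for the maximum norm. Fix any deterministic polynomial-time solver.

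**Theorem 3.** *Given a $B$-bounded workload, feasible decisions $x_1,\dots,x_N$ and $\varepsilon>0$, there is a random prediction whose decisions $\hat x_j$ satisfy*
$$\mathbb E\,\mathbb E_j f_j(\hat x_j,c)\le\mathbb E_j f_j(x_j,c)+\varepsilon\qquad\text{for every }c\in[0,1]^n.$$
*With resources polynomial in the input length, $B$ and $1/\varepsilon$, it can be generated*

1. *by a randomized algorithm, if each soft constraint depends on at most one coordinate of $c$;*
2. *by a randomized circuit, for every workload, if $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

By part 2, the assumption in Theorem 1(3) is necessary. The restriction in part 1 is also sharp.

**Theorem 4.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. There are polynomial-time constructible, $O(1)$-bounded workloads $W'_k$ of provisioning programs, each pooling at most two demands, with the following property. For every polynomial size bound and infinitely many $k$, there is a distribution on which every shared predictor of that size costs at least $10^{-6}$ more than linear point predictors chosen separately for each program.*

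### 3.2 Parities, Loads and Thresholds

The source of hardness is a system of parity equations. Its left-hand sides will define the programs, and its right-hand sides will define the features. The next lemma follows from the theorem of Austrin, Brown-Cohen and Håstad [1], which strengthens that of Håstad [14].

**Lemma 5.** *For every $\delta>0$ one can construct, in time $\mathrm{poly}(k)$, a set $V=V^1\sqcup V^2\sqcup V^3$ and a list $E$ of triples in $V^1\times V^2\times V^3$ with the following property. From a 3-CNF formula $\varphi$ of length $k$ one can compute in polynomial time labels $b:E\to\{0,1\}$, exactly half of them equal to $1$, such that:*

1. *If $\varphi$ is satisfiable, some $y\in\{0,1\}^V$ satisfies $y_{e_1}\oplus y_{e_2}\oplus y_{e_3}=b(e)$ for all but a $\delta$ fraction of $e\in E$. We call such a $y$ good.*
2. *If $\varphi$ is unsatisfiable, all complex functions $f_1,f_2,f_3$ of modulus at most $1$ satisfy*
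$$\big|\mathbb E_{e\in E}\,(-1)^{b(e)}f_1(e_1)f_2(e_2)f_3(e_3)\big|\le\delta .$$

The second tool turns parities into loads. Fix $\beta\in\{0,1\}^r$. Draw $r$ independent three-bit strings, the $\ell$-th uniformly among those of parity $\beta_\ell$, and put

$$g=\prod_{\ell=1}^r\Big(\tfrac23\cdot\text{number of zeros in string }\ell\Big).$$

For even parity, a factor is $2$ or $2/3$ with probabilities $1/4$ and $3/4$. For odd parity, it is $0$ or $4/3$ with the same probabilities. Thus $\mathbb E[g\mid\beta]=1$. For $L$ copies of $g$ that are independent given $\beta$, define

$$G=1-\frac1L\sum_{\nu=1}^Lg_\nu,\qquad m(\beta)=\mathbb E[G_+\mid\beta],\qquad\mu=\mathbb E\,m(\beta),\qquad h=m/\mu,$$

where $\beta$ is uniform. Then $\mathbb E[G\mid\beta]=0$ and $G\le1$. The numbers $m(\beta)$ are rational.

**Lemma 6.** *For every $\eta>0$ there are $r$ and $L$ such that $\mu>0$ and*
$$\mathbb E\,\big|G_+/\mu-h(\beta)\big|\le\eta,\qquad\mathbb E\min\big(h(\beta),1/\eta\big)\le\eta .$$

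The first inequality says that the parities essentially determine the positive part of the load, although the load always has mean zero. Since $\mathbb Eh=1$, the second says that this positive part comes from rare parities.

The third tool controls arbitrary real scenarios. Its constants do not depend on the size of the numbers in them.

**Lemma 7.** *For every $\gamma\in(0,1)$ there are an integer $K\ge2$ and $\delta_0>0$ with the following property. Let $X,Z_1,\dots,Z_K$ be independent, finitely supported real random variables, with the $Z_i$ identically distributed. Suppose $|\mathbb Ee^{\mathrm iuX}-\mathbb Ee^{\mathrm iuZ_1}|\le\delta_0$ for all real $u$. Put $S=Z_2+\dots+Z_K$. Then for every $t$,*
$$\Pr\big[\text{exactly one of }X+S\text{ and }Z_1+S\text{ exceeds }t\big]\le\gamma^2 .$$

### 3.3 The Hard Workload

**Constants.** Let $1/\gamma$ be an integer, large in terms of $R$ and $\varepsilon$. Take $K,\delta_0$ from Lemma 7. Then take $r,L,\mu,h$ from Lemma 6 with $\eta=\gamma/K$, and put $U=1/\mu$. Finally apply Lemma 5 with

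$$\delta=\min\{2^{-r}\delta_0,\ \gamma/(KrU)\}.$$

**Programs.** The outcome has one demand $c_{\nu,v}$ for each $\nu\in[L]$ and $v\in V^r$. A *block* is a tuple $\mathbf e\in E^r$. For $\sigma\in\{1,2,3\}^r$, let $v(\mathbf e,\sigma)\in V^r$ have as its $\ell$-th entry the $\sigma_\ell$-th vertex of the $\ell$-th triple of $\mathbf e$. Define

$$Z_{\mathbf e}(c)=\frac1{K\mu}\Big(1-\frac{(2/3)^r}{L}\sum_{\nu,\sigma}\big(1-c_{\nu,v(\mathbf e,\sigma)}\big)\Big).$$

The workload $W_k$ has one program $j$ for each choice of $K$ blocks $\mathbf e^1,\dots,\mathbf e^K$ and of a level

$$p_j\in\Big\{\tfrac R{1+R}-a\gamma^2:\ a=0,1,\dots,\tfrac1\gamma-1\Big\}.$$

Its load is $s_j=\sum_{i=1}^KZ_{\mathbf e^i}$. This has the form $w_j^Tc-d$, with $w_j\ge0$, $d=(2^r-1)/\mu$ and $\|w_j\|_1=d+U$. Write $\rho_j$ for its penalty. The ratios lie in $[R_-,R]$, where $R_-\to R$ as $\gamma\to0$. The workload depends only on $k$.

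**Features.** For a formula $\varphi$, let $\beta(\mathbf e)\in\{0,1\}^r$ list the labels of the triples of $\mathbf e$, and put

$$M_j=\frac1K\sum_{i=1}^Kh\big(\beta(\mathbf e^i)\big)\in[0,U],\qquad\Lambda_\varphi(q)=\mathbb E_j\,\rho_j(M_j-q_j).$$

For a uniform program, the vectors $\beta(\mathbf e^i)$ are independent and uniform. In particular $\mathbb E_jM_j=1$.

**Outcomes.** A *random shift* of $y\in\{0,1\}^V$ draws $(u_1,u_2,u_3)$ uniformly among the strings of even parity, and adds $u_a$ modulo $2$ to all bits in $V^a$. For a good $y$, take independent random shifts $y^{\nu,\ell}$, for $\nu\in[L]$ and $\ell\in[r]$. Let $P_y$ be the law of

$$c_{\nu,v}=y^{\nu,1}_{v_1}\vee\dots\vee y^{\nu,r}_{v_r}.$$

The family $\mathcal D_k$ consists of the distributions in which $\xi$ contains a satisfiable formula $\varphi$ of length $k$ together with its vector $M$, and the law of $c$ given $\xi$ is $P_y$ for some $y$ that is good for $\varphi$.

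**Lemma 8.** *Let $y$ be good for $\varphi$, and let $c\sim P_y$. All decisions $q\in[0,U]^N$ satisfy*
$$|\mathrm{regret}(q)-\Lambda_\varphi(q)|\le3R\gamma,\qquad|\mathrm{cost}(q)-\mathrm{regret}(q)-1|\le3\gamma .$$

**Lemma 9.** *Let $\varphi$ be unsatisfiable. For every prediction and every choice $q$ of minimizers under it,*
$$\Lambda_\varphi(q)\ge\Lambda_0:=R_-\big(1-(R+4)\gamma\big).$$

By Lemma 8, planner $j$ only needs to buy $M_j$, which is one of the features. By Lemma 9, a single prediction that makes the planners do so, even roughly, proves that $\varphi$ is satisfiable.

## 4 Applications

### 4.1 Predicting Objectives and Right-Hand Sides

Suppose the predicted quantities are the entries of $\theta$ and $d$. This covers the synthetic linear programs of [24], and their portfolio problem when the covariance is known. By Theorem 3(1), any efficient decision-focused models for a polynomially bounded workload can be merged efficiently into one shared distributional predictor of nearly the same cost. The merging uses no data.

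### 4.2 Resource Provisioning

Suppose a row of $C$ is predicted. The linear case of the preceding conclusion already fails, by Theorems 1 and 4. A distributional model of $C$ therefore cannot always replace decision-focused training, and its worst-case loss grows linearly with the asymmetry of the penalties. This is an asymptotic statement and does not by itself explain the gains measured in [24].

### 4.3 Forecast Reconciliation

Forecasts for overlapping aggregates are often required to come from one joint distribution [16]. The best such distribution for given quantile forecasts cannot be approximated within any constant factor, assuming only $\mathrm P\ne\mathrm{NP}$.

**Corollary 10.** *Fix $R$ and $\varepsilon$ as in Theorem 1. Given provisioning programs with ratios in $[R-\varepsilon,R]$ and targets $M_j\ge0$ of mean $1$, it is NP-hard to distinguish between the following cases.*

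- *Some prediction has decisions $q$ with $\mathbb E_j\rho_j(M_j-q_j)\le\varepsilon$.*
- *For every prediction, all decisions $q$ have $\mathbb E_j\rho_j(M_j-q_j)\ge R-\varepsilon$.*

## 5 Related Work

**Two-stage versus decision-focused learning.** Cameron et al. [3] give unbounded gaps between end-to-end learning and prediction of the mean. Hu, Kallus and Mao [17] and Elmachtoub et al. [8] compare the two approaches statistically, and favor two-stage estimation in well-specified models. Those comparisons do not limit computation. The decision-focused learner in Theorem 1 amounts to the feature-based newsvendor rule of Ban and Rudin [2].

**One predictor for many tasks.** Omnipredictors [12], decision calibration [25] and model ensembling [10] produce forecasts that compete with given decision rules. Theorem 3 is in their spirit, and its proof is the standard game-playing argument of Freund and Schapire [9]. Recent lower bounds for multiclass omniprediction [26] concern the number of samples needed for broad classes of losses. Our list of losses is short and explicit, and samples are not the obstacle.

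**Hardness of finding a joint distribution.** Pitowsky [19] showed that it is NP-hard to decide whether pairwise correlations of bits are realizable. Closest to our work, Ullman and Vadhan [22] used PCPs and signatures to show that private synthetic data with accurate two-way marginals are hard to generate. We take from them the idea that a distribution with the right local statistics encodes a witness, and Theorem 4 is a direct use of it. For Theorem 1, combining equations into blocks follows Chan's direct sum [4]. Lemma 6 exploits the sample-size threshold of importance sampling [5]. Anti-concentration was used to handle real weights in hardness results for learning halfspaces [13].

To our knowledge, no earlier result separates decision-focused learning from arbitrary efficient distributional predictors on an explicit list of convex programs, or determines the optimal ratio between them.

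## 6 Conclusion

With uncertain rows in soft constraints, a prediction that serves many problems can be intractable to produce although each problem is easy to learn. For provisioning, the exact worst-case price of sharing a prediction is a factor $1+R$.

The constants in Theorem 1 are very large. The lower bounds do not apply to a model that receives the program as input or forecasts each pooled load separately, since such a model already uses the decision problem. Two questions remain open. One is the exact ratio for symmetric penalties, where Theorem 2 gives $2$ and our lower bound, which needs several levels, does not apply. The other is which structural assumptions on the pools remove the gap.

## A Mathematical Proofs

We use the following published results.

- **Universal factor graphs [1].** For every $\delta'>0$ there is a polynomial-time map from 3-CNF formulas to systems of parity equations, each on three distinct variables, whose left-hand sides depend only on the length of the formula. If the formula is satisfiable, a $1-\delta'$ fraction of the equations can be satisfied. Otherwise at most a $\frac12+\delta'$ fraction can. As usual for PCP reductions, the completeness proof is constructive: it computes the assignment in polynomial time from a satisfying assignment of the formula. We use this last property only in Theorem 1(4).
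- **Kolmogorov–Rogozin inequality [20].** Let $\mathcal Q(Z,\lambda)=\sup_x\Pr[x\le Z\le x+\lambda]$ for $\lambda>0$. If $S$ is a sum of $n$ independent copies of $Z$, then $\mathcal Q(S,\lambda)\le C_0\big(n(1-\mathcal Q(Z,\lambda))\big)^{-1/2}$, where $C_0$ is an absolute constant.
- **Exponential weights [9].** With $A$ actions and payoffs in $[-H,H]$, the algorithm has average regret $O(H\sqrt{(\log A)/T})$ on every sequence of $T$ payoff vectors.
- **Pseudorandomness [11, 15].** If one-way functions exist, so do length-doubling pseudorandom generators and pseudorandom functions.

### A.1 Lemma 5

*Proof.* Apply [1] with $\delta'=\delta/72$, and let $V_0$ be the set of variables. Let $V^2,V^3$ be copies of $V_0$, and let $V^1=V_0\times\{0,1\}$. For each equation with right-hand side $b_0$, each ordering $(i_1,i_2,i_3)$ of its variables and each bit $a$, put the triple $((i_1,a),i_2,i_3)$ in $E$ with label $b_0\oplus a$. Exactly half of the labels are $1$. Part 1 follows by setting $y_{(i,a)}=y_i\oplus a$.

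For part 2, let $\Pi(z)$ be the average of $(-1)^{b_0}z_{i_1}z_{i_2}z_{i_3}$ over the equations. Then $\Pi\le2\delta'$ on $\{\pm1\}^{V_0}$. Since $\Pi$ is odd and multilinear, $|\Pi|\le2\delta'$ on $[-1,1]^{V_0}$. Its symmetric trilinear form is

$$T(z^1,z^2,z^3)=\tfrac16\,\mathbb E\big[\epsilon_1\epsilon_2\epsilon_3\,\Pi(\epsilon_1z^1+\epsilon_2z^2+\epsilon_3z^3)\big],$$

where the $\epsilon_a$ are independent signs. Hence $|T|\le\frac{27}6\cdot2\delta'=9\delta'$ for real vectors with entries in $[-1,1]$. Splitting into real and imaginary parts gives $|T|\le72\delta'$ for complex entries of modulus at most $1$. The average in part 2 equals $T(\tilde f_1,f_2,f_3)$, where $\tilde f_1(i)=\frac12\big(f_1(i,0)-f_1(i,1)\big)$. ∎

### A.2 Lemma 6

*Proof.* Let $\mathcal N$ be the standard normal distribution function. Let $n_0$ be the number of zeros of $\beta$. Then $A_r=(r-2n_0)/\sqrt r$ converges in law to a standard normal variable $A$.

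Given $\beta$, reweight the law of the strings by the density $g$. The factors of $g$ remain independent. An odd factor now equals $4/3$, and an even factor equals $2$ or $2/3$ with probability $1/2$ each. So $\log g$ is a constant plus $\log3$ times a $\mathrm{Binomial}(n_0,1/2)$ variable. Its mean is $r\bar x+a_1\sqrt rA_r$ and its variance is $2n_0a_2^2$, where

$$\bar x=\tfrac34\log\tfrac43,\qquad a_1=\tfrac14\log\tfrac43,\qquad a_2=\tfrac{\log3}{\sqrt8}.$$

Since $2n_0/r\to1$ in probability, the de Moivre–Laplace theorem gives

$$\sup_{u\in\mathbb R}\Big|\,\mathbb E\big[g\,\mathbf 1\{g>e^{r\bar x+u\sqrt r}\}\,\big|\,\beta\big]-\mathcal N\Big(\frac{a_1A_r-u}{a_2}\Big)\Big|\to0\quad\text{in probability.}\tag{5}$$

Fix $\tau>0$, and set

$$L=\big\lceil e^{r\bar x+\tau\sqrt r}\big\rceil,\qquad\pi_r=\mathcal N\big((a_1A_r-\tau)/a_2\big).$$

Split $\frac1L\sum_\nu g_\nu=Y_1+Y_2+Y_3$ into the terms with $g_\nu\le L/r$, those with $L/r<g_\nu\le Lr$, and those with $g_\nu>Lr$. Because $\log r=o(\sqrt r)$, both cutoffs correspond to $u=\tau+o(1)$ in (5). As $r\to\infty$:

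- $\mathbb E[Y_1\mid\beta]-(1-\pi_r)\to0$ in probability, and $\mathrm{Var}(Y_1\mid\beta)\le\frac1L\cdot\frac Lr\,\mathbb E[g\mid\beta]=\frac1r$;
- $\mathbb E[Y_2\mid\beta]\to0$ in probability;
- $\Pr[Y_3\ne0]\le L\Pr[g>Lr]\le1/r$.

Hence $G-\pi_r\to0$ in probability. Both $G_+$ and $\pi_r$ lie in $[0,1]$, so $\mathbb E|G_+-\pi_r|\to0$. Conditioning on $\beta$ gives $\mathbb E|m-\pi_r|\to0$. Therefore $\mathbb E|G_+-m|\to0$, the variable $m$ converges in law to $\pi=\mathcal N((a_1A-\tau)/a_2)$, and

$$\mu\to\mu_\tau:=\mathbb E\pi=\mathcal N\Big(-\tau\Big/\sqrt{a_1^2+a_2^2}\Big)>0 .$$

So the first quantity in the lemma tends to $0$, and the second tends to $\mathbb E\min(\pi/\mu_\tau,1/\eta)$.

For fixed $A$ and $\tau\to\infty$, we have $\log\pi\sim-\tau^2/(2a_2^2)$ and $\log\mu_\tau\sim-\tau^2/(2a_1^2+2a_2^2)$. Thus $\pi/\mu_\tau\to0$ pointwise. By bounded convergence, some $\tau$ has $\mathbb E\min(\pi/\mu_\tau,1/\eta)<\eta$. Fix this $\tau$ and take $r$ large. ∎

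### A.3 Lemma 7

*Proof.* Put $\zeta=\gamma^2/4$ and $\delta_0=\zeta/3$. Choose $K$ with $4C_0/\sqrt{\zeta(K-1)}\le\zeta$. Take a shortest closed interval that contains $Z_1$ with probability at least $1-\zeta$. Let $x_0$ be its center and $\lambda\ge0$ its length.

For $a>0$, the function $\Delta_a(x)=(1-|x|/a)_+$ is the Fourier transform of a probability density. Hence

$$|\mathbb E\Delta_a(X-x_0)-\mathbb E\Delta_a(Z_1-x_0)|\le\delta_0 .$$

The function $2\Delta_{2a}-\Delta_a$ takes values in $[0,1]$, equals $1$ on $[-a,a]$, and vanishes outside $[-2a,2a]$. Comparing its two expectations and letting $a\downarrow\lambda/2$ gives

$$\Pr[|X-x_0|\le\lambda]\ge1-\zeta-3\delta_0=1-2\zeta .$$

So, except with probability $3\zeta$, both $X$ and $Z_1$ are within $\lambda$ of $x_0$.

If $\lambda=0$, they are then equal and we are done. If $\lambda>0$, the event in the lemma then requires $|S+x_0-t|\le\lambda$. This range is a union of four intervals of length $\lambda/2$. By minimality of $\lambda$, we have $\mathcal Q(Z_1,\lambda/2)\le1-\zeta$. The Kolmogorov–Rogozin inequality bounds the probability of the range by $4C_0/\sqrt{\zeta(K-1)}\le\zeta$. The total is at most $4\zeta=\gamma^2$. ∎

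### A.4 Lemma 8

*Proof.* We first show that

$$\mathbb E_j\mathbb E\,\big|(s_j)_+-M_j\big|\le3\gamma.\tag{6}$$

A program uses $Kr$ triples, so at most a $Kr\delta$ fraction of the programs use a triple violated by $y$. Both $(s_j)_+$ and $M_j$ lie in $[0,U]$. These programs therefore contribute at most $Kr\delta U\le\gamma$.

Consider any other program, and write $Z_i=Z_{\mathbf e^i}(c)$ and $h_i=h(\beta(\mathbf e^i))$. On a triple $e$ satisfied by $y$, a random shift is uniform among the strings of parity $b(e)$. Moreover, $\sum_\sigma(1-c_{\nu,v(\mathbf e,\sigma)})$ is the product over $\ell$ of the number of zeros of $y^{\nu,\ell}$ on the $\ell$-th triple of $\mathbf e$. Thus $K\mu Z_i$ has the law of $G$ given $\beta=\beta(\mathbf e^i)$. In particular $\mathbb E(Z_i)_+=\mathbb E(Z_i)_-=h_i/K$.

We need no independence between the $Z_i$, because

$$0\le\sum_i(Z_i)_+-(s_j)_+=\min\Big(\sum_i(Z_i)_+,\sum_i(Z_i)_-\Big)\le\sum_{i\ne i'}\min\big((Z_i)_+,(Z_{i'})_-\big).$$

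Taking expectations over $c$ gives

$$\mathbb E\big|(s_j)_+-M_j\big|\le\sum_i\mathbb E\big|(Z_i)_+-h_i/K\big|+\frac1K\sum_{i\ne i'}\min(h_i,h_{i'}).$$

The right side is a non-negative function of the vectors $\beta(\mathbf e^i)$. We bound the contribution of these programs by averaging that function over all programs. By Lemma 6, the first sum averages to at most $\eta$. By Lemma 6, independence and Markov's inequality,

$$\mathbb E\min(h_i,h_{i'})\le\mathbb E\min(h_i,1/\eta)+\mathbb Eh_i\cdot\Pr[h_{i'}>1/\eta]\le2\eta .$$

The total is at most $2K\eta=2\gamma$, which proves (6).

For $q\in[0,U]$ and $s\le U$ we have $\rho_j(s-q)=\rho_j(s_+-q)+s_-$. The minimum over $q$ is $s_-$, so the regret is $\rho_j(s_+-q)$. Since $\rho_j$ is $R$-Lipschitz, (6) gives the first claim.

Every demand has mean $1-2^{-r}$, so $\mathbb Es_j=0$ for every $j$. Cost minus regret is therefore $\mathbb E_j\mathbb E(s_j)_-=\mathbb E_j\mathbb E(s_j)_+$. By (6), this is within $3\gamma$ of $\mathbb E_jM_j=1$. ∎

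### A.5 Lemma 9

*Proof.* **Step 1: a predicted block load is almost independent of the labels.** Fix any scenario $\hat c\in\mathbb R^n$ and any real $u$, and let $\mathbf e$ be a uniform block. Fix all its triples except the $\ell$-th. Each term of $Z_{\mathbf e}(\hat c)$ then depends on at most one vertex of that triple. So $e^{\mathrm iuZ_{\mathbf e}(\hat c)}$ is a product of three functions of modulus $1$, one for each vertex.

For non-empty $I\subseteq[r]$, choose $\ell\in I$ and apply Lemma 5(2). This gives

$$\Big|\mathbb E\,(-1)^{\sum_{\ell\in I}\beta(\mathbf e)_\ell}\,e^{\mathrm iuZ_{\mathbf e}(\hat c)}\Big|\le\delta .$$

Now use the identity $2^r\mathbf 1\{\beta(\mathbf e)=\beta\}=\sum_{I\subseteq[r]}(-1)^{\sum_{\ell\in I}(\beta(\mathbf e)_\ell+\beta_\ell)}$. For every $\beta$ it yields

$$\Big|\mathbb E\big[e^{\mathrm iuZ_{\mathbf e}(\hat c)}\,\big|\,\beta(\mathbf e)=\beta\big]-\mathbb E\,e^{\mathrm iuZ_{\mathbf e}(\hat c)}\Big|\le2^r\delta\le\delta_0.\tag{7}$$

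**Step 2: so is the decision.** We claim that for all $i\in[K]$, all $\beta$ and all $t\ge0$,

$$\Pr_j\big[q_j>t\,\big|\,\beta(\mathbf e^i)=\beta\big]\le\Pr_j[q_j>t]+2\gamma.\tag{8}$$

We may assume $t<U$. Draw a program $j$ conditioned on $\beta(\mathbf e^i)=\beta$. Obtain $j'$ by replacing its $i$-th block with an independent uniform block, so that $j'$ is a uniform program. Let $F$ and $F'$ be the predicted distribution functions of $s_j$ and $s_{j'}$. They do not depend on the level.

By (7), Lemma 7 applies to each scenario. Averaging over the scenarios gives $\mathbb E|F(t)-F'(t)|\le\gamma^2$.

If $q_j>t\ge q_{j'}$, then by (3) the common level of the two programs lies in $[F(t),F'(t)]$. This interval contains at most $1+|F(t)-F'(t)|/\gamma^2$ of the $1/\gamma$ equally likely levels. Hence $\Pr[q_j>t\ge q_{j'}]\le2\gamma$, which proves (8).

**Step 3: the decisions miss the demand.** If $\mathbb E_jq_j>1+R$, then $\Lambda_\varphi(q)\ge\mathbb E_j(q_j-M_j)>R\ge\Lambda_0$.

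Otherwise take $t=1/\gamma$, so that $\Pr_j[q_j>t]\le(1+R)\gamma$. Multiply (8) by $h(\beta)$ and average over $\beta$ and $i$. This gives

$$\mathbb E_j\big[M_j\mathbf 1\{q_j>t\}\big]\le(R+3)\gamma .$$

Since $Kt=1/\eta$, subadditivity of $\min(\cdot,t)$ and Lemma 6 give

$$\mathbb E_j\min(M_j,t)\le\mathbb E\min(h,Kt)\le\eta\le\gamma .$$

Together these imply $\mathbb E_j\min(M_j,q_j)\le(R+4)\gamma$. Therefore

$$\Lambda_\varphi(q)\ge R_-\,\mathbb E_j\big[M_j-\min(M_j,q_j)\big]\ge\Lambda_0 .\qquad∎$$

### A.6 Lemma 11

The next lemma is a covering argument in the style of Schapire [21].

**Lemma 11.** *Let "the prediction $P$ certifies $\varphi$" be a polynomial-time relation that never holds for unsatisfiable $\varphi$. Let the features be computable from $\varphi$ in polynomial time. Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix $\gamma>0$ and a polynomial size bound. Then for infinitely many $k$ there is a non-empty set $\mathcal S$ of satisfiable formulas of length $k$ such that every shared predictor of that size certifies a uniform $\varphi\in\mathcal S$ with probability at most $\gamma$.*

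*Proof.* Suppose not. After fixing random bits, for all large $k$ and every such $\mathcal S$, some deterministic circuit of polynomial size certifies more than a $\gamma$ fraction of $\mathcal S$. Start from all satisfiable formulas of length $k$, and repeatedly remove those certified. There are at most $2^k$ formulas, so none remains after $\lceil k/\gamma\rceil$ rounds. Running these circuits and checking their outputs decides 3-SAT with polynomial size, a contradiction. ∎

### A.7 Theorem 1 and Corollary 10

*Proof of Theorem 1.* We prove the regret bounds with errors that tend to $0$ with $\gamma$. The cost bounds then follow from Lemma 8.

**Part 1.** For $\psi$ in the probability simplex of $\mathbb R^N$, use the point predictor

$$\hat c_\psi(\xi)=\frac{d+\psi^TM}{d+U}\,\mathbf 1\in[0,1]^n .$$

Every program responds with $q=\psi^TM$. The decision loss $\rho_j(s_j(c)-\psi^TM)$ is convex in $\psi$, and its subgradients have entries at most $RU$ in absolute value.

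For each program, run exponential weights on the subgradients of $T$ independent samples, and average the iterates. By convexity, the expected cost is within $O(RU\sqrt{(\log N)/T})$ of that of the best $\psi$. This is at most $\gamma$ for some $T=O(\log k)$. Taking the $j$-th unit vector for program $j$ gives $q=M$, which has regret at most $3R\gamma$ by Lemma 8.

**Part 2.** The conditional mean is $(1-2^{-r})\mathbf 1$. It yields $q=0$, and $\Lambda_\varphi(0)\le R$. Apply Lemma 8.

**Part 3.** Say that a prediction certifies $\varphi$ if some choice $q$ of minimizers has $\Lambda_\varphi(q)<\Lambda_0$. This is decidable in polynomial time: the minimizers of each program form an interval found by sorting, and the best choice is its point nearest to $M_j$. By Lemma 9, no unsatisfiable formula is certified.

By Lemma 8, a predictor that certifies with probability at most $\gamma$ has regret at least

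$$(1-\gamma)\Lambda_0-3R\gamma,\tag{9}$$

which tends to $R$ as $\gamma\to0$. Take $\mathcal S$ from Lemma 11. Let $D$ draw $\varphi$ uniformly from $\mathcal S$, set $\xi=(\varphi,M)$, and draw $c\sim P_y$ for a fixed good assignment $y$ of $\varphi$.

**Part 4.** Let $\Gamma:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ be a pseudorandom generator, and let $H_\chi:\{0,1\}^\kappa\to\{0,1\}^\kappa$ be a pseudorandom function. The Cook–Levin reduction maps $x\in\{0,1\}^{2\kappa}$ to a formula $\varphi_x$, of a fixed polynomial length, that is satisfiable exactly when $x$ is in the range of $\Gamma$. A preimage of $x$ yields a satisfying assignment, and hence a good $y$, in polynomial time.

The distribution $D_\chi$ draws $\omega\in\{0,1\}^\kappa$ uniformly and sets

$$x=\Gamma(H_\chi(\omega)),\qquad\xi=(\omega,\varphi_x,M).$$

It then draws $c\sim P_y$, with $y$ computed from $H_\chi(\omega)$. The law $P_y$ has at most $4^{Lr}$ atoms, so it can be listed from $(\chi,\xi)$ in polynomial time.

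Consider the experiment that trains a polynomial-time learner, gives its predictor fresh features, and checks whether the prediction certifies the fresh formula. The experiment runs in polynomial time with oracle access to $H_\chi$. Its success probability therefore changes negligibly when $H_\chi$ is replaced by a random function.

Except with negligible probability, the fresh $\omega$ does not occur in the training set. Its seed is then uniform and independent of that set. The experiment never draws the fresh outcome, so it uses this seed only through $x$. We may thus replace $x$ by a uniform string, again with negligible change. Now $\varphi_x$ is satisfiable with probability at most $2^{-\kappa}$. Hence the original learner certifies with negligible probability, and (9) applies.

The exponential-time learner picks any key $\chi'$ that reproduces the formula from $\omega$ in all $T$ samples, and it predicts with $\chi'$. By a union bound over the $2^\kappa$ keys, it fails to reproduce a fresh formula with probability $O(\kappa/T)$. In that case its regret is at most $RU$.

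Otherwise it predicts $P_{y'}$ for some $y'$ that is good for the fresh formula $\varphi$. Under $P_{y'}$, its minimizers $q$ have regret at most that of $M$. Two applications of Lemma 8 to $y'$ give

$$\Lambda_\varphi(q)\le6R\gamma.\tag{10}$$

Lemma 8 for the true assignment then bounds the regret by $9R\gamma$. So $T=O(\kappa)$ samples suffice. ∎

*Proof of Corollary 10.* Map $\varphi$ to $(W_k,M)$. If $\varphi$ is satisfiable, the prediction $P_y$ satisfies (10) for any good $y$. If it is not, Lemma 9 applies. ∎

### A.8 Theorem 2

*Proof.* Let $\hat c$ minimize $\mathbb E_j\rho_j(q_j-s_j(c'))$ over $c'\in[0,1]^n$. This is a linear program. The decision $\hat q_j$ is the feasible point nearest to $s_j(\hat c)$, so it lies between $q_j$ and $s_j(\hat c)$. For every outcome $c$,

$$\mathbb E_j\rho_j(q_j-\hat q_j)\le\mathbb E_j\rho_j\big(q_j-s_j(\hat c)\big)\le\mathbb E_j\rho_j\big(q_j-s_j(c)\big)\le R\,\mathbb E_j\rho_j\big(s_j(c)-q_j\big).$$

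The last step uses $\rho_j(-t)\le R\rho_j(t)$. Subadditivity gives $\rho_j(s_j(c)-\hat q_j)\le\rho_j(s_j(c)-q_j)+\rho_j(q_j-\hat q_j)$, and the theorem follows. ∎

### A.9 Theorem 3

*Proof.* Let $\mathcal G\subset[0,1]^n$ be a product grid of mesh $1/\lceil8B/\varepsilon\rceil$. Run exponential weights on $\mathcal G$ for $T$ rounds, and let $\varpi_t$ be its distribution in round $t$. Let $P_t$ be the empirical distribution of polynomially many draws from $\varpi_t$, and let $x_j^t$ be the solver's decisions under $P_t$. The payoff in round $t$ is

$$u_t(c)=\mathbb E_j\big[f_j(x_j^t,c)-f_j(x_j,c)\big]\in[-2B,2B].$$

Each $X_j$ has an $\varepsilon/(32B)$-net whose cardinality has polynomial logarithm. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon/(8B)$,

$$\big|\mathbb E_{P_t}f_j(x,\cdot)-\mathbb E_{\varpi_t}f_j(x,\cdot)\big|\le\varepsilon/8\qquad\text{for all }t,\ j\text{ and }x\in X_j .$$

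Optimality of the $x_j^t$ gives $\mathbb E_{P_t}u_t\le0$. On this event, therefore, $\mathbb E_{\varpi_t}u_t\le\varepsilon/4$. For polynomial $T$, the average regret of exponential weights is at most $\varepsilon/4$. Hence

$$\frac1T\sum_{t=1}^Tu_t(c)\le\frac\varepsilon2\qquad\text{for every }c\in\mathcal G.\tag{11}$$

Output $P_t$ for a uniform $t$. Passing from the grid to the cube adds at most $\varepsilon/4$ to the error, and so does the failure event. This proves the inequality in the theorem.

In case 1, each $u_t$ is a sum of functions of single coordinates. Since $\varpi_t$ is proportional to the exponential of a multiple of $\sum_{t'<t}u_{t'}$, it is a product distribution. It can be sampled with exponentially small error in polynomial time.

In case 2, we have shown that some list $(P_1,\dots,P_T)$ of polynomial length satisfies (11). Whether a given list does so is a coNP predicate, so such a list can be found bit by bit with a $\Sigma_2^p$ oracle. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then $\Sigma_2^p\subseteq\mathrm{P/poly}$, and this search has circuits of polynomial size. ∎

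### A.10 Theorem 4

*Proof.* Apply Lemma 5 with $\delta=10^{-9}$. For a good $y$ and one random shift $y'$ of it, the demands are

$$c_{v,a}=\mathbf 1\{y'_v=a\},\qquad c_{e,u}=\mathbf 1\{y'|_e=u\},$$

for $v\in V$, $a\in\{0,1\}$, $e\in E$ and $u\in\{0,1\}^3$. Each triple $e$ has the following $35$ programs, all with $d=0$ and $U=2$. Here $u$ ranges over $\{0,1\}^3$ and $\sigma$ over $\{1,2,3\}$.

| Pool | Level | Target $q^*$ |
|---|---|---|
| $c_{e,u}$ | $0.76$ | $1$ if $u$ has parity $b(e)$, otherwise $0$ |
| $c_{e,u}+c_{e_\sigma,1-u_\sigma}$ | $0.99$ | $1$ |
| $c_{e_\sigma,0}+c_{e_\sigma,1}$ | $0.01$ | $1$ |

The features are $\varphi$ and the targets. The linear point prediction $(q_j^*/\|w_j\|_1)\mathbf 1$ makes program $j$ choose $q_j^*$.

Suppose $y$ satisfies $e$. All the pools of $e$ take values in $\{0,1\}$. The first kind equals $1$ with probability $q^*/4$, the second with probability at least $1/2$, and the third always. By the derivative formula of Section 2.1, $q^*$ is optimal, and a decision $q$ costs at least $0.01\,|q-q^*|$ more in expectation. All costs are at most $198$. So the cost of the targets exceeds the optimal expected cost by at most $198\delta$.

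Given a prediction, call a triple *matched* if each of its programs has a minimizer at distance less than $0.1$ from its target. Say that the prediction certifies $\varphi$ if at least $90\%$ of the triples are matched.

We show that a certified formula is satisfiable. Round a scenario $\hat c$ to an assignment by giving $v$ the value $a$ with the larger $\hat c_{v,a}$. Let $e$ be matched, and let $u$ have parity $b(e)$. By (3), the event $\hat c_{e,u}>0.9$ has predicted probability at least $0.24$. Also by (3), each of the six events

$$\hat c_{e,u}+\hat c_{e_\sigma,1-u_\sigma}\le1.1,\qquad\hat c_{e_\sigma,0}+\hat c_{e_\sigma,1}>0.9$$

has predicted probability at least $0.99$. All seven hold with probability at least $0.18$. In that case $\hat c_{e_\sigma,1-u_\sigma}<0.2$ and $\hat c_{e_\sigma,u_\sigma}>0.7$ for each $\sigma$, so the rounded assignment equals $u$ on $e$.

There are four such strings $u$, so $e$ is satisfied with probability at least $0.72$. Some scenario therefore satisfies at least a $0.9\cdot0.72>(1+\delta)/2$ fraction of $E$. By Lemma 5(2), $\varphi$ is satisfiable.

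Now take $\mathcal S$ from Lemma 11 with $\gamma=0.1$, and draw $\varphi$ uniformly from it. When a prediction does not certify $\varphi$, at least a $0.1-\delta$ fraction of the triples are satisfied by $y$ and not matched. Each such triple has a program whose expected cost exceeds its optimum by at least $10^{-3}$. So every shared predictor of the given size costs more than the targets by at least

$$0.9\,(0.1-\delta)\,\frac{10^{-3}}{35}-198\,\delta>10^{-6}.\qquad∎$$
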